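# Scaling Laws for Sketched Softmax Regression from One Convexity Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zheng, Liu, Zhou and Zhou (2026) proved two-sided scaling laws for full-batch gradient descent in sketched multiclass softmax regression, for cross-entropy, zero–one risk and decision disagreement. Their proof linearizes the dynamics at the best sketched predictor and bounds the nonlinear error along the whole trajectory. We give a short proof of the same laws with no linearization. The standard convexity inequality for gradient descent, applied once at a comparator built from the label noise, bounds the error and the norm of the last iterate. It also shows that the iterate fits a definite amount of noise. The matching lower bounds follow from these facts by Cauchy–Schwarz. The proof covers all horizons and all three metrics. It also relaxes the sample-size condition from $M^2\log^3(N+T)/k_T=o(N)$ to $M+k_T\log H_T=o(N)$.

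## 1 Introduction

A scaling law expresses test error as a function of model size, sample size and training time (Kaplan et al., 2020; Hoffmann et al., 2022). For least squares with sketched power-law features, such laws can be proved because the iterates satisfy a linear recursion (Lin et al., 2024).

Softmax regression has no such recursion. Chen et al. (2026) nevertheless determined its rates. With sketch dimension $M$, sample size $N$ and total step length $H_T$, the excess cross-entropy and the excess zero–one risk both have order

$$
k_T^{1-b}+\frac{k_T}{N},\qquad k_T=\min\{M,H_T^{1/a}\},
$$

where $a$ and $b$ are the feature and teacher exponents. Disagreement with the Bayes classifier has the square root of this order. Their proof, the only one we know of, recovers a linear recursion by freezing the Hessian and is supported by more than thirty intermediate results.

Convexity arguments are a familiar route to upper bounds for early stopping (Wu et al., 2025; Paik et al., 2026). We show that in this model they give the lower bounds too. Section 2 fixes the model, Section 3 states the results, and Section 4 credits the ingredients. The appendices contain complete proofs, which import only three textbook concentration inequalities.

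**Contributions.**

- **Both directions from one inequality.** A single comparison at the last iterate replaces the frozen dynamics, the localization of the trajectory and the nonlinear-response estimates. Horizons before and after the sketch cutoff are treated together.
- **No misspecification analysis.** We expand the loss at the teacher, where the label noise is conditionally centered. The best sketched predictor and its Fisher operator never appear.
- **Short decision geometry.** One Gaussian shift replaces the angular-rigidity and boundary-patch estimates.

**Notation.** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean or Frobenius. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on the fixed model parameters, as do $c$ and $C'$. Asymptotic estimates hold far enough along the sequence considered, uniformly on the sketch event. Outside Appendix B, expectations are conditional on the sketch.

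## 2 Preliminaries

There are $C\ge2$ classes, with $C$ fixed. Put $r=C-1$, and let the columns of $U\in\mathbb R^{C\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. For $h\in\mathbb R^r$ write

$$
\pi(h)=\operatorname{softmax}(Uh),\qquad \Phi(h)=\log\sum_{j=1}^C e^{(Uh)_j}.
$$

### 2.1 Teacher, sketch and student

An input $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ receives a one-hot label $y$ with conditional mean $\pi(A_*x)$, where $A_*\in\mathbb R^{r\times d}$. The sketch $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries, and $d\ge2M$. A student $V\in\mathbb R^{r\times M}$ sees $z=Sx$ and incurs the loss

$$
\ell(V;z,y)=\Phi(Vz)-y^\top UVz.
$$

Write $x=\Sigma^{1/2}g$ with $g\sim\mathcal N(0,I_d)$, and set

$$
Q=A_*\Sigma^{1/2},\qquad B=S\Sigma^{1/2},\qquad W=BB^\top,\qquad \Delta(V)=VB-Q.
$$

Thus $A_*x=Qg$ and $Vz=VBg$. The eigenvalues of $W$ are $\mu_1\ge\dots\ge\mu_M$.

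### 2.2 Optimization and evaluation

Let $\widehat R_N$ be the average loss on $N$ independent examples. Gradient descent (GD) is

$$
V_0=0,\qquad V_t=V_{t-1}-\eta_t\nabla\widehat R_N(V_{t-1}),\qquad H_T=\sum_{t=1}^T\eta_t.
$$

The steps are deterministic and lie in $(0,\eta_0]$ for a sufficiently small constant $\eta_0$. Running the same recursion on the expected loss gives $V_T^{\rm pop}$.

Let $j_*$ and $\hat\jmath$ index the largest coordinates of $UQg$ and $UVBg$, with ties going to the smallest index. The three metrics are

$$
\begin{aligned}
\mathcal E_{\rm CE}(V)&=\mathbb E\big[\ell(V;z,y)+y^\top\log\pi(Qg)\big],\\
\mathcal E_{01}(V)&=\mathbb E\big[\pi_{j_*}(Qg)-\pi_{\hat\jmath}(Qg)\big],\\
D(V)&=\Pr(\hat\jmath\ne j_*).
\end{aligned}
$$

### 2.3 Teacher-centered decomposition

Let $D_\Phi(h',h)=\Phi(h')-\Phi(h)-\langle\nabla\Phi(h),h'-h\rangle$. Define the empirical divergence and the label noise by

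$$
\widehat K(V)=\frac1N\sum_{i=1}^N D_\Phi(VBg_i,Qg_i),\qquad
\xi=\frac1N\sum_{i=1}^N U^\top\big(y_i-\pi(Qg_i)\big)g_i^\top .
$$

Note that $\mathbb E\xi=0$. We also use the ridge value

$$
J(s)=\min_V\big\{\|VB-Q\|^2+s\|V\|^2\big\},\qquad s\ge0.
$$

For $s>0$ put

$$
G_s=B^\top(W+sI)^{-1},\qquad F_s=G_sB,\qquad
\langle V,V'\rangle_s=\langle VB,V'B\rangle+s\langle V,V'\rangle .
$$

The matrix $F_s$ is symmetric, and its nonzero eigenvalues are $\mu_j/(\mu_j+s)$.

**Lemma 1 (Loss and ridge identities).** We have $\mathcal E_{\rm CE}(V)=\mathbb E\,D_\Phi(VBg,Qg)$ and

$$
\widehat R_N(V)=\widehat K(V)-\langle\xi,VB\rangle+(\text{a term free of }V). \tag{1}
$$

For $s>0$ and $Y\in\mathbb R^{r\times d}$,

$$
\langle Y,VB\rangle=\langle YG_s,V\rangle_s=\langle YF_s,VB\rangle+s\langle YG_s,V\rangle, \tag{2}
$$

$$
\|VB-Q\|^2+s\|V\|^2=J(s)+\|V-QG_s\|_s^2,\qquad J(s)=\operatorname{tr}\,Q(I-F_s)Q^\top. \tag{3}
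$$

*Proof.* For the first two claims, expand $\Phi(VBg)$ at $Qg$ and use $\nabla\Phi=U^\top\pi$. Identity (2) restates $G_s(W+sI)=B^\top$. Completing the square with (2) for $Y=Q$ gives (3). ∎

We measure the noise at ridge level $s$ by

$$
X_s:=\langle\xi,\xi F_s\rangle=\|\xi G_s\|_s^2=\|\xi F_s\|^2+s\|\xi G_s\|^2. \tag{4}
$$

## 3 Main Results

### 3.1 Assumptions and Interpretations

The assumptions are those of Chen et al. (2026). The law of $S$ is rotation invariant, so we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with decreasing entries.

**Assumption 1 (Covariance).** $\lambda_j\asymp j^{-a}$ for $1\le j\le d$, where $a>1$.

**Assumption 2 (Source).** $\|Qe_j\|^2\asymp j^{-b}$ for $1\le j\le d$, where $1<b<a+1$.

Put $q=(b-1)/a\in(0,1)$. Since $b>1$, there is a constant $R$ with $\|Q\|\le R$.

**Assumption 3 (Nondegeneracy).** $QQ^\top\succeq\kappa I_r$ for a constant $\kappa>0$.

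Only the classification theorem uses Assumption 3.

**High-probability sketch event.** Let $k(s)=\min\{M,s^{-1/a}\}$, so that $k_T=k(1/H_T)$. Let $\mathcal G$ be the event that, with fixed implied constants,

$$
\mu_j\asymp j^{-a}\quad(1\le j\le M),\qquad J(s)\asymp k(s)^{1-b}\quad(0<s\le1). \tag{5}
$$

On $\mathcal G$ we have $\operatorname{tr}W\lesssim1$ and

$$
\operatorname{tr}F_s\asymp\sum_{j\le M}\min\{1,j^{-a}/s\}\asymp k(s),\qquad 0<s\le1. \tag{6}
$$

Our only requirement on the constant $\eta_0$ is that $2\eta_0\mu_1\le1$ on $\mathcal G$.

**Lemma 2 (Sketch event).** Under Assumptions 1–2, with suitable constants, the event $\mathcal G_M^{\rm all}$ of Chen et al. is contained in $\mathcal G$. Both have probability at least $1-C'e^{-cM}$.

Appendix B recalls the definition of $\mathcal G_M^{\rm all}$ and proves the lemma.

### 3.2 Population and Full-Batch GD Scaling

**Theorem 1 (Population cross-entropy).** Let Assumptions 1–2 hold and $M,H_T\to\infty$. On $\mathcal G$,

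$$
\mathcal E_{\rm CE}(V_T^{\rm pop})\asymp k_T^{1-b}\asymp M^{1-b}+H_T^{-q}.
$$

**Theorem 2 (Full-batch cross-entropy).** Let Assumptions 1–2 hold, let $M,H_T\to\infty$, and suppose

$$
M+k_T\log H_T=o(N). \tag{7}
$$

On $\mathcal G$,

$$
\boxed{\ \mathbb E\,\mathcal E_{\rm CE}(V_T)\asymp M^{1-b}+H_T^{-q}+\frac{k_T}{N}.\ }
$$

**On the sample-size condition.** Chen et al. assume $M^2\log^3(N+T)/(Nk_T)\to0$. This implies (7), because $k_T\le M$ and $H_T\le\eta_0T$. The converse fails, for example when $M\asymp N^{0.9}$ and $k_T\asymp N^{0.1}$. Together with Lemma 2, the theorems of this section therefore contain their three main theorems.

**Proof sketch.** Put $u=1/H_T$ and $\varepsilon^2=k_T^{1-b}+k_T/N$. Convexity and smoothness give, for every $V$,

$$
\widehat R_N(V_T)+\tfrac u4\|V_T\|^2\le\widehat R_N(V)+u\|V\|^2. \tag{8}
$$

We insert $V=(Q+\xi/2)G_u$, the ridge fit to the teacher plus half of the noise. This yields

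$$
\mathbb E\big[\|\Delta(V_T)\|^2+u\|V_T\|^2\big]\lesssim\varepsilon^2,\qquad
\mathbb E\langle\xi,V_TB\rangle\ge c\,\varepsilon^2-C'k_T^{1-b}.
$$

The first estimate is the upper bound. For the lower bound, decrease the ridge level to $s=\tau u$, where $\tau$ is a small constant. The penalty $s\|V_T\|^2$ then shrinks by the factor $\tau$.

- If $k_T^{1-b}$ dominates, $J(s)$ shrinks by no more than a factor of order $\tau^q$. Since $q<1$, the penalty is too small to account for $J(s)$, so the prediction error must do so.
- If $k_T/N$ dominates, split $\langle\xi,V_TB\rangle$ by (2). The penalty part is $O(\tau^{(1-1/a)/2}\varepsilon^2)$. Since $a>1$, most of the correlation with the noise comes from the prediction error.

### 3.3 Further Implications

Both lower bounds survive the removal of the $r$ teacher directions. This is what the classification metrics need, since they ignore positive rescalings of $V$.

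**Theorem 3 (Classification).** Add Assumption 3 to the hypotheses of Theorem 2. On $\mathcal G$,

$$
\boxed{\ \mathbb E\,\mathcal E_{01}(V_T)\asymp M^{1-b}+H_T^{-q}+\frac{k_T}{N},\qquad
\mathbb E\,D(V_T)\asymp\Big(M^{1-b}+H_T^{-q}+\frac{k_T}{N}\Big)^{1/2}.\ }
$$

**Corollary 1 (Rate-optimal tuning).** Under Assumptions 1–3, take $M\asymp N^{1/b}$ and $H_T\asymp N^{a/b}$. On $\mathcal G$, both expected excess risks have order $N^{-(b-1)/b}$, and the expected disagreement has order $N^{-(b-1)/(2b)}$. These are the best orders available under Theorems 2–3. No condition on the number of steps is needed.

## 4 Related Work

**Sketched scaling laws.** The model and the laws are due to Chen et al. (2026), who build on the least-squares theory of Lin et al. (2024). Appendix B condenses the sketch arguments of those papers: the head–tail split, the ridge variational formula and the random-subspace bound. From Chen et al. we also take the comparison of two ridge levels, the observation that finitely many directions can be discarded, and the use of Hölder's inequality to bound a first moment from below. They use a comparator inequality as well, but with a deterministic comparator, without the norm term, and only for upper bounds.

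**Basic inequalities for early stopping.** Inequality (8) is known. See Wu et al. (2025) and Paik et al. (2026, Theorem 1 and Corollary 1), who derive risk upper bounds from this type of inequality. Vaškevičius et al. (2020) obtain localized upper bounds from a related argument. Measuring noise by the effective dimension $\operatorname{tr}F_s$ is standard (Caponnetto and De Vito, 2007). Our curvature estimate uses the small-ball method (Koltchinskii and Mendelson, 2015; Mendelson, 2014).

**Lower bounds for convex estimators.** The quantity $\mathbb E\langle\xi,V_TB\rangle$ is an optimism in the sense of Efron (2004). The closest precedent for our lower bound is Bellec (2017, 2018). He bounds the error of penalized least squares from below by a noise term and a bias term, using optimality conditions. A GD iterate does not satisfy such conditions. We use only (8), and absorb its loss of a constant factor by changing the ridge level.

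**Decision geometry.** The bound $D^2\lesssim\mathcal E_{01}$ is the margin argument of Tsybakov (2004). Our lower bound on $D$ compares the first moments of two decision regions, known as Chow parameters (Chow, 1961). Diakonikolas et al. (2026) use related Gaussian correlation bounds for robust multiclass learning.

## 5 Conclusion

The scaling laws follow from an approximate ridge optimality of the last iterate. The conditions $b<a+1$ and $a>1$ turn it into the bias and variance lower bounds, respectively. Apart from (8), the only property of GD used is a crude norm bound on an exponentially unlikely event. We do not know the weakest sample-size condition under which the laws hold.

---

# Supplementary Material

**Contents**

- A. Preliminary Geometry and Noise Bounds
- B. Proofs for the Sketch Event
- C. Full-Batch GD: Upper and Lower Bounds
- D. Decision Geometry and Metric Transfer
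- E. Proofs of the Scaling Theorems
- F. Auxiliary Lemmas, including the standard facts (F1)–(F3)

## A Preliminary Geometry and Noise Bounds

For a unit vector $w\in\mathbb R^d$, let

$$
\mathcal A_w=\{g:\ \|Qg\|\le5R,\ \langle w,g\rangle\ge1\}.
$$

By Markov's inequality, $\Pr(\mathcal A_w)\ge0.15-1/25>1/10$. Put $\psi(t)=t^2/(1+t)$, which is increasing and convex on $[0,\infty)$.

**Lemma A.1 (Curvature).** The function $\mathcal E_{\rm CE}$ is convex and $2\mu_1$-smooth, and

$$
\psi(\|\Delta(V)\|)\lesssim\mathcal E_{\rm CE}(V)\le\|\Delta(V)\|^2\qquad\text{for all }V.
$$

If $M=o(N)$, the same statements hold for $\widehat K$ with probability at least $1-e^{-cN}$.

*Proof.* The form $\delta^\top\nabla^2\Phi(h)\delta$ is the variance of the coordinates of $U\delta$ under $\pi(h)$. It is at most $\|\delta\|^2/2$, and it is positive for $\delta\ne0$. Hence

$$
D_\Phi(h+\delta,h)\le\tfrac14\|\delta\|^2\quad\text{for all }h,\qquad
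D_\Phi(h+\delta,h)\gtrsim\psi(\|\delta\|)\quad\text{for }\|h\|\le5R .
$$

The second bound holds for $\|\delta\|\le1$ by compactness. It extends to larger $\delta$ because $D_\Phi(h+t\delta,h)/t$ is nondecreasing in $t>0$.

If $\Delta(V)\ne0$, let $w$ be the direction of its longest row. On $\mathcal A_w$ we have $\|\Delta(V)g\|\ge\|\Delta(V)\|/\sqrt r$. Therefore, for every $g$,

$$
\psi(\|\Delta(V)\|)\,\mathbf 1_{\mathcal A_w}(g)\lesssim D_\Phi(VBg,Qg)\le\tfrac14\|\Delta(V)g\|^2. \tag{A.1}
$$

The second derivative of the middle term in a direction $E\in\mathbb R^{r\times M}$ lies in $[0,\frac12\|EBg\|^2]$. Taking expectations proves the claims for $\mathcal E_{\rm CE}$.

The rows of $\Delta(V)$ and $EB$ always lie in the span $\mathcal V$ of the rows of $B$ and $Q$. Its dimension is at most $M+r=o(N)$. The sets $\mathcal A_w$ with $w\in\mathcal V$ are halfspaces with normal in $\mathcal V$, intersected with one fixed set. Their VC dimension is thus at most $M+r+1$. By (F1) and (F2), with probability at least $1-e^{-cN}$, every unit $w\in\mathcal V$ satisfies

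$$
\frac1N\sum_i\langle w,g_i\rangle^2\le4,\qquad \frac1N\sum_i\mathbf 1_{\mathcal A_w}(g_i)\ge\frac1{20}.
$$

Averaging (A.1) and the second-derivative bound over the sample proves the claims for $\widehat K$. ∎

**Lemma A.2 (Label noise).** For every deterministic matrix $A$ with $d$ rows, uniformly in $p\ge2$,

$$
(\mathbb E\|\xi A\|^p)^{1/p}\lesssim\sqrt{p/N}\,\|A\|. \tag{A.2}
$$

On $\mathcal G$, for $0<s\le1$,

$$
\mathbb EX_s\asymp k(s)/N,\qquad (\mathbb EX_s^{p/2})^{1/p}\lesssim\sqrt{p\,k(s)/N}. \tag{A.3}
$$

*Proof.* Each entry in column $j$ of $\xi A$ is an average of independent centered variables bounded in absolute value by $\sqrt2\,|\langle g_i,Ae_j\rangle|$. By (F3), its $L^p$ norm is $\lesssim\sqrt{p/N}\,\|Ae_j\|$. Summing the squared entries with the triangle inequality in $L^{p/2}$ gives (A.2). Taking $A=F_s^{1/2}$ and using (6) gives the upper bounds in (A.3).

For the lower bound, independence and $y-\pi(Qg)\perp\mathbf 1$ give

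$$
\mathbb EX_s=\frac1N\,\mathbb E\big[\|y-\pi(Qg)\|^2\,g^\top F_sg\big].
$$

On $\mathcal A_w$ all class probabilities are bounded away from $1$, so $\|y-\pi(Qg)\|\gtrsim1$. Thus $\mathbb E[\|y-\pi(Qg)\|^2\langle w,g\rangle^2]\gtrsim1$ for every unit $w$. Diagonalizing $F_s$ yields $\mathbb EX_s\gtrsim\operatorname{tr}F_s/N$. ∎

## B Proofs for the Sketch Event

We prove Lemma 2, and may assume that $M$ is large. Fix $\theta\in(0,1)$, and put

$$
m=\lfloor\theta M\rfloor,\qquad \mathcal I=\{\lfloor M/2\rfloor+1,\dots,2M\}.
$$

Subscripts select columns, and indices above $d$ are ignored.

### B.1 The event $\mathcal G$ is likely

With probability at least $1-C'e^{-cM}$, the following all hold:

1. $S_{\le m}^\top S_{\le m}\succeq cI$ and $S_{\le2M}S_{\le2M}^\top\succeq cI$.
2. $\|S_{\le n}\|_{\rm op}^2\le9n/M$ for every $n\ge M$.
3. $\min_V\|(A_*)_{\mathcal I}-VS_{\mathcal I}\|^2\ge c\,\|(A_*)_{\mathcal I}\|^2$.

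Item 1 is (F1). Item 2 is (F1) with $t=\sqrt n$ and a union bound. For item 3, the kernel of $S_{\mathcal I}$ is a uniformly random subspace of dimension $n'=|\mathcal I|-M\ge M/2$. The squared projection of a fixed unit vector onto it has the law of $\chi^2_{n'}/(\chi^2_{n'}+\chi^2_M)$. By (F1) for a single column, this exceeds a constant with exponentially high probability. Apply this to the $r$ rows of $(A_*)_{\mathcal I}$.

We now deduce (5) from items 1–3.

**Spectrum.** For $j\le M$, split the columns into the blocks $[2^lj,2^{l+1}j)$. Item 2 and $a>1$ give

$$
\|B_{\ge j}\|_{\rm op}^2\lesssim\sum_{l\ge0}(2^lj)^{-a}\,\|S_{\le2^{l+1}M}\|_{\rm op}^2\lesssim j^{-a}. \tag{B.1}
$$

Since $B_{<j}$ has rank less than $j$, it follows that $\mu_j\lesssim j^{-a}$. Item 1 gives $\mu_j\ge c\lambda_j$ for $j\le m$, and $\mu_j\ge c\lambda_{2M}\gtrsim j^{-a}$ for $m<j\le M$.

**Upper bound on $J$.** For $j\le m$ take $V=(A_*)_{\le j}S_{\le j}^{+}$, where $+$ denotes the pseudoinverse. Then $VB_{\le j}=Q_{\le j}$. Item 1 and $b<a+1$ give $\|V\|^2\lesssim\sum_{i\le j}i^{a-b}\lesssim j^{a+1-b}$. Hence

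$$
J(j^{-a})\le2\|Q_{>j}\|^2+\big(2\|B_{>j}\|_{\rm op}^2+j^{-a}\big)\|V\|^2\lesssim j^{1-b}. \tag{B.2}
$$

**Lower bound on $J$.** For $j\le m$ and any $V$, the bound (B.1) and $d\ge2j$ give

$$
j^{1-b}\lesssim\|Q_{>j}\|^2\le2\|VB-Q\|^2+2\|VB_{>j}\|^2\lesssim\|VB-Q\|^2+j^{-a}\|V\|^2.
$$

So $J(j^{-a})\gtrsim j^{1-b}$. Also $\lambda_j\asymp M^{-a}$ throughout $\mathcal I$, so item 3 gives

$$
J(0)\ge\min_V\|Q_{\mathcal I}-VB_{\mathcal I}\|^2\gtrsim\|Q_{\mathcal I}\|^2\asymp M^{1-b}. \tag{B.3}
$$

Since $J$ is nondecreasing, these bounds at $s=0$ and $s=j^{-a}$, $1\le j\le m$, prove (5).

### B.2 Comparison with the event of Chen et al.

This subsection serves only to match the original statements. Let $w_j$ be the right singular vectors of $B$, let $\beta_j=\|Qw_j\|^2$, and put

$$
\mathsf K(s)=\sum_{j\le M}\frac{s\beta_j}{s+\mu_j}=J(s)-J(0),\qquad \mathsf F(s)=\sum_{j\le M:\ \mu_j\le s}\beta_j .
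$$

In our notation, $\mathcal G_M^{\rm all}$ consists of the following conditions, for fixed constants $\theta,D_0,L,u_0$:

- (a) $\mu_j\asymp j^{-a}$ for $j\le M$, and $\operatorname{tr}W\lesssim1$.
- (b) $S_{\le m}^\top S_{\le m}\asymp I$, $\ \|B_{>m}\|_{\rm op}^2\lesssim M^{-a}$, and $\min_V\|Q_{\mathcal I}-VB_{\mathcal I}\|^2\gtrsim\|Q_{\mathcal I}\|^2$.
- (c) $\mathsf K(s)\asymp s^q$ and $\mathsf F(s)\lesssim s^q$ on $[D_0M^{-a},u_0]$, and $\mathsf F(s)\gtrsim s^q$ on $[LD_0M^{-a},u_0]$.

**Containment.** Condition (b) supplies everything used in (B.3) and in (B.2) for $j=m$. It therefore gives $J(0)\asymp M^{1-b}$. With (c), we get $J(s)\asymp M^{1-b}+s^q\asymp k(s)^{1-b}$ on $[D_0M^{-a},u_0]$. Monotonicity and $J\le R^2$ extend this to $(0,1]$. Hence $\mathcal G_M^{\rm all}\subseteq\mathcal G$.

**Probability.** Section B.1 shows that items 1–3 imply (a), (b) and (5). For large $D_0$, (5) gives $\mathsf K(s)\asymp s^q$ on $[D_0M^{-a},1]$. Comparing term by term,

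$$
\mathsf K(s/L)-\tfrac2L\mathsf K(s)\le\mathsf F(s)\le2\mathsf K(s).
$$

Since $q<1$, this gives (c) for large $L$. So items 1–3 imply $\mathcal G_M^{\rm all}$, which completes the proof of Lemma 2. ∎

## C Full-Batch GD: Upper and Lower Bounds

Assume the hypotheses of Theorem 2 and write

$$
u=1/H_T,\quad k=k_T,\quad \varepsilon^2=k^{1-b}+k/N,\quad \Delta=\Delta(V_T),\quad \rho^2=\|\Delta\|^2+u\|V_T\|^2 .
$$

Then $k\to\infty$ and $\varepsilon\to0$.

### C.1 One comparison at the last iterate

**Proposition C.1 (Error, norm and fitted noise).** There are constants $c_1,C_1>0$ such that

$$
\mathbb E\rho^2\lesssim\varepsilon^2,\qquad \mathbb E\langle\xi,V_TB\rangle\ge c_1\varepsilon^2-C_1k^{1-b}.
$$

*Proof.* Abbreviate $J=J(u)\asymp k^{1-b}$ and $X=X_u$, and put $\Lambda=\langle\xi,(V_T-QG_u)B\rangle$. By (2)–(4) and Cauchy–Schwarz,

$$
|\Lambda|\le\|\xi G_u\|_u\,\|V_T-QG_u\|_u\le\sqrt X\,\rho. \tag{C.1}
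$$

On the event of Lemma A.1, identity (1) shows that $\widehat R_N$ is convex and $2\mu_1$-smooth. Lemma F.1 then gives (8) for all $V$ simultaneously, so $V$ may depend on the sample. Take $V=(Q+\xi/2)G_u$. By Lemma A.1, (3) and (4),

$$
\widehat K(V)+u\|V\|^2\le J+X/4,\qquad \langle\xi,VB\rangle=\langle\xi,QG_uB\rangle+X/2 .
$$

Substituting these and (1) into (8) gives

$$
\boxed{\ \widehat K(V_T)+\frac u4\|V_T\|^2+\frac X4\le J+\Lambda.\ } \tag{C.2}
$$

We have $\psi(\rho)\le\psi(\|\Delta\|)+u\|V_T\|^2$. So by Lemma A.1, the first two terms of (C.2) sum to at least $c_0\psi(\rho)$ for a constant $c_0>0$.

*The good event.* Let $\mathcal B$ be the event of Lemma A.1 intersected with $\{\sqrt X\le c_0/2\}$. On $\mathcal B$, (C.1) and (C.2) give

$$
c_0\rho^2\le(1+\rho)(J+\sqrt X\rho)\le J+(J+\sqrt X)\rho+\tfrac{c_0}2\rho^2 .
$$

Solve this quadratic inequality using $J\le R^2$. Separately, drop the first two terms of (C.2). The results are

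$$
\rho^2\lesssim J+X\quad\text{and}\quad\Lambda\ge X/4-J\qquad\text{on }\mathcal B. \tag{C.3}
$$

*The complement.* Apply Markov's inequality to (A.3), with $p$ a small constant multiple of $N/k$. Together with Lemma A.1, this gives $\Pr(\mathcal B^c)\le2e^{-cN/k}$.

Every gradient of $\widehat R_N$ has norm at most $\sqrt2\,N^{-1}\sum_i\|z_i\|$, and $\mathbb E\|z\|^4\le3(\operatorname{tr}W)^2\lesssim1$. Since $\rho\lesssim1+\|V_T\|$, it follows that $\mathbb E\rho^4\lesssim H_T^4$. Also $\mathbb EX^2\lesssim1$ and $|\Lambda|\le X+\rho^2$. Cauchy–Schwarz and (7) give

$$
\mathbb E\big[(\rho^2+X+|\Lambda|)\mathbf 1_{\mathcal B^c}\big]\lesssim H_T^2e^{-cN/(2k)}\le H_T^{-q}\le k^{1-b}.
$$

Now take expectations in (C.3), using $\mathbb EX\asymp k/N$. Since $\mathbb E\xi=0$, we have $\mathbb E\Lambda=\mathbb E\langle\xi,V_TB\rangle$, and both claims follow. ∎

### C.2 The matching lower bound

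**Proposition C.2 (Lower bound).** Let $\Pi=0$ or, under Assumption 3, let $\Pi$ be the orthogonal projector onto the row space of $Q$. Then

$$
\mathbb E\|\Delta(I-\Pi)\|\gtrsim\varepsilon .
$$

*Proof.* We construct a possibly random test matrix $Z$ with

$$
\mathbb E\langle Z,\Delta\rangle\gtrsim\varepsilon^2,\qquad \mathbb E\|Z\|^4\lesssim\varepsilon^4,\qquad \mathbb E\|ZQ^\top\|^2=o(\varepsilon^2). \tag{C.4}
$$

Let $\gamma=\min\{1,c_1/(2C_1)\}$. Let $s=\tau u$, where $\tau\in(0,1)$ is a constant chosen below. The constants $c,C'$ in this proof do not depend on $\tau$. Note that

$$
k(s)\le\tau^{-1/a}k,\qquad s\|V_T\|^2\le\tau\rho^2 .
$$

*Case 1: $k^{1-b}\ge\gamma\varepsilon^2$.* Take $Z=-Q(I-F_s)$. By (3), $J(s)=\|Z\|^2+s\|QG_s\|^2$. Then (2) and (3) give

$$
\langle Z,\Delta\rangle=J(s)-s\langle QG_s,V_T\rangle\ge\tfrac12J(s)-\tfrac\tau2\rho^2 .
$$

By (5) and Proposition C.1, the expectation is at least $(c\gamma\tau^q-C'\tau)\varepsilon^2$. Since $q<1$, a small $\tau$ makes the coefficient positive.

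Next, $\|Z\|^2\le J(s)\le J(u)\lesssim\varepsilon^2$. Finally, $-ZQ^\top$ is positive semidefinite with trace $J(s)$, so $\|ZQ^\top\|\lesssim\varepsilon^2$. This proves (C.4).

*Case 2: $k^{1-b}<\gamma\varepsilon^2$.* Take $Z=\xi F_s$, which is centered. By (2), (4), (A.3) and Proposition C.1,

$$
\begin{aligned}
\mathbb E\langle Z,\Delta\rangle
&=\mathbb E\langle\xi,V_TB\rangle-s\,\mathbb E\langle\xi G_s,V_T\rangle\\
&\ge\tfrac{c_1}2\varepsilon^2-(\mathbb EX_s)^{1/2}(\tau\,\mathbb E\rho^2)^{1/2}\\
&\ge\big(\tfrac{c_1}2-C'\tau^{(1-1/a)/2}\big)\varepsilon^2 .
\end{aligned}
$$

Since $a>1$, a small $\tau$ makes the coefficient positive. Lemma A.2 gives $\mathbb E\|Z\|^4\le\mathbb EX_s^2\lesssim\varepsilon^4$ and

$$
\mathbb E\|ZQ^\top\|^2\lesssim\|F_sQ^\top\|^2/N\lesssim1/N\le\varepsilon^2/k .
$$

This proves (C.4).

*Conclusion.* For either choice of $\Pi$ we have $\|Z\Pi\|\lesssim\|ZQ^\top\|$. Hence $\mathbb E\langle Z,\Delta\Pi\rangle=o(\varepsilon^2)$ by Cauchy–Schwarz. Put $\alpha=\|\Delta(I-\Pi)\|\le\rho$. Then (C.4) and Hölder's inequality give

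$$
\varepsilon^2\lesssim\mathbb E\big[\|Z\|\,\alpha\big]\le(\mathbb E\|Z\|^4)^{1/4}(\mathbb E\alpha^2)^{1/4}(\mathbb E\alpha)^{1/2}\lesssim\varepsilon^{3/2}(\mathbb E\alpha)^{1/2}.
$$

Thus $\mathbb E\alpha\gtrsim\varepsilon$. ∎

## D Decision Geometry and Metric Transfer

**Lemma D.1 (Metric transfer).** Let Assumptions 2–3 hold, and let $\Pi$ project onto the row space of $Q$. For every $V$, with $\Delta=\Delta(V)$,

$$
D(V)^2\lesssim\mathcal E_{01}(V)\lesssim\|\Delta\|^2,\qquad \|\Delta(I-\Pi)\|\lesssim D(V)+\|\Delta\|^2 .
$$

*Proof.* Write $P=VB$, $h=UQg$ and $\hat h=UPg$. We first show that every unit vector $w$ satisfies

$$
\mathbb E\big[|\langle w,g\rangle|\,\mathbf 1\{\hat\jmath\ne j_*\}\big]\le\sqrt{2r+1}\,D(V). \tag{D.1}
$$

Let $g'$ be the projection of $g$ onto the span of $w$ and the rows of $P$ and $Q$. The event $\{\hat\jmath\ne j_*\}$ depends only on the direction of $g'$, which is independent of $\|g'\|$. Since $|\langle w,g\rangle|\le\|g'\|$ and $\mathbb E\|g'\|\le\sqrt{2r+1}$, (D.1) follows.

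*Upper bounds.* Let $\Gamma=h_{j_*}-h_{\hat\jmath}\ge0$. The largest class probability is at least $1/C$, so

$$
\mathcal E_{01}=\mathbb E\big[\pi_{j_*}(Qg)(1-e^{-\Gamma})\big]\asymp\mathbb E\min\{\Gamma,1\}.
$$

For $j\ne l$, the Gaussian variable $h_j-h_l$ has variance at least $2\kappa$. Hence, for $0<t\le1$,

$$
D\le\sum_{j<l}\Pr(|h_j-h_l|\le t)+\Pr(\Gamma>t)\lesssim t+\mathcal E_{01}/t .
$$

Optimizing over $t$ gives $D^2\lesssim\mathcal E_{01}$.

Since $\hat h_{\hat\jmath}\ge\hat h_{j_*}$, we also have $\Gamma\le\sqrt2\,\|\Delta g\|\,\mathbf 1\{\hat\jmath\ne j_*\}$. Applying (D.1) to each row of $\Delta$ gives

$$
\mathcal E_{01}\lesssim\|\Delta\|\,D\lesssim\|\Delta\|\sqrt{\mathcal E_{01}}.
$$

So $\mathcal E_{01}\lesssim\|\Delta\|^2$.

*Lower bound.* The last claim is trivial if $\|\Delta\|>\sqrt\kappa/2$ or $\Delta(I-\Pi)=0$. Otherwise, the $r$ singular values of $P$ lie between two positive constants. Let $w$ be a top right singular vector of $\Delta(I-\Pi)$, and put $v=UPw$. Then $Qw=0$ and $\|v\|\ge\|\Delta(I-\Pi)\|/\sqrt r$.

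Choose $j$ maximizing $v_j$, and define two vectors in $\mathbb R^r$:

$$
Y=(\hat h_j-\hat h_l)_{l\ne j},\qquad \nu=(v_j-v_l)_{l\ne j}.
$$

Vector inequalities below are coordinatewise. We have $\nu\ge0$, and $\max_l\nu_l\ge\|v\|/\sqrt C$ because the coordinates of $v$ sum to zero. The vector $Y$ is the image of $Pg$ under an $r\times r$ matrix whose rows have Gram matrix $I+\mathbf 1\mathbf 1^\top$. Its density is therefore bounded below by a constant on $[-1,1]^r$.

Shifting $g$ by $tw$ shifts $Y$ by $t\nu$, so

$$
f(t):=\Pr(Y+t\nu\ge0)=\mathbb E\big[\mathbf 1\{Y\ge0\}\,e^{t\langle w,g\rangle-t^2/2}\big].
$$

Let $l$ maximize $\nu_l$. The set $\{Y+t\nu\ge0\}\setminus\{Y\ge0\}$ contains the box where $-t\nu_l\le Y_l<0$ and all other coordinates lie in $[0,1]$. Hence $f(t)-f(0)\gtrsim t\|v\|$ for small $t>0$, and

$$
\|v\|\lesssim f'(0)=\mathbb E\big[\langle w,g\rangle\,\mathbf 1\{\hat\jmath=j\}\big].
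$$

Since $Qw=0$, the variable $\langle w,g\rangle$ is independent of $j_*$. Thus $\mathbb E[\langle w,g\rangle\mathbf 1\{j_*=j\}]=0$. Subtracting this and applying (D.1) gives $\|v\|\lesssim D$. ∎

## E Proofs of the Scaling Theorems

We use the notation of Appendix C. Since $k_T^{1-b}=\max\{M^{1-b},H_T^{-q}\}$, we have $\varepsilon^2\asymp M^{1-b}+H_T^{-q}+k_T/N$.

**Proof of Theorem 2.** Combine Proposition C.2 for $\Pi=0$, Jensen's inequality, Lemma A.1 and Proposition C.1:

$$
\varepsilon^2\lesssim\psi(\mathbb E\|\Delta\|)\le\mathbb E\,\psi(\|\Delta\|)\lesssim\mathbb E\,\mathcal E_{\rm CE}(V_T)\le\mathbb E\|\Delta\|^2\lesssim\varepsilon^2 .
$$

∎

**Proof of Theorem 1.** The expected loss has the form (1) with $\widehat K=\mathcal E_{\rm CE}$ and $\xi=0$, and Lemma A.1 holds for it with no exceptional event. So (C.2) and (C.3) hold for $V_T^{\rm pop}$ with $X=\Lambda=0$, and give $\rho^2\lesssim k^{1-b}$. Case 1 of Proposition C.2, with $\varepsilon^2=k^{1-b}$, gives $\|\Delta\|^2\gtrsim k^{1-b}$. Lemma A.1 finishes the proof. ∎

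**Proof of Theorem 3.** Propositions C.1–C.2 and Lemma D.1 give

$$
\varepsilon\lesssim\mathbb E\|\Delta(I-\Pi)\|\lesssim\mathbb E D(V_T)+\varepsilon^2.
$$

The last term can be absorbed because $\varepsilon\to0$. By Jensen's inequality and Lemma D.1 again,

$$
\varepsilon\lesssim\mathbb E D(V_T)\lesssim\big(\mathbb E\,\mathcal E_{01}(V_T)\big)^{1/2}\lesssim\big(\mathbb E\|\Delta\|^2\big)^{1/2}\lesssim\varepsilon .
$$

∎

**Proof of Corollary 1.** Here $k_T\asymp N^{1/b}$, so $\varepsilon^2\asymp N^{-(b-1)/b}$. Condition (7) holds because $b>1$. For optimality, every $k>0$ satisfies $k^{1-b}+k/N\ge N^{-(b-1)/b}$: use the first term if $k\le N^{1/b}$ and the second otherwise. ∎

## F Auxiliary Lemmas

### F.1 Standard concentration inequalities

**(F1) Gaussian singular values** (Davidson and Szarek, 2001, Theorem II.13). Consider an $n\times m$ matrix of independent standard Gaussians, with $n\ge m$. For $t>0$, each of the bounds

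$$
\sigma_{\max}\le\sqrt n+\sqrt m+t,\qquad \sigma_{\min}\ge\sqrt n-\sqrt m-t
$$

fails with probability at most $e^{-t^2/2}$.

**(F2) The Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Theorem 12.5, with Sauer's lemma). Consider a class of sets of VC dimension at most $v$, and $N\ge v$ i.i.d. points. The probability that the empirical frequency of some set differs from its probability by more than $t$ is at most $8(eN/v)^ve^{-Nt^2/32}$.

**(F3) Sub-Gaussian averages** (Vershynin, 2018, Propositions 2.5.2 and 2.6.1). Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with each $|\zeta_i|$ bounded by the absolute value of an $\mathcal N(0,\sigma^2)$ variable. For $p\ge2$, their average has $L^p$ norm at most an absolute constant times $\sigma\sqrt{p/N}$.

### F.2 The basic inequality

We include the standard proof, as in Paik et al. (2026).

**Lemma F.1 (Basic inequality).** Let $f$ be convex and $\beta$-smooth. Run GD on $f$ from $V_0=0$ with steps $0<\eta_t\le1/\beta$, and put $u=1/H_T$. For every $V$,

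$$
f(V_T)+\tfrac u4\|V_T\|^2\le f(V)+u\|V\|^2 .
$$

*Proof.* Smoothness, followed by convexity, gives

$$
f(V_t)\le f(V_{t-1})-\frac{\eta_t}2\|\nabla f(V_{t-1})\|^2\le f(V)+\frac{\|V_{t-1}-V\|^2-\|V_t-V\|^2}{2\eta_t}.
$$

The first inequality shows that $f(V_T)\le f(V_t)$. Multiply by $u\eta_t$ and sum over $t$ to get

$$
f(V_T)+\tfrac u2\|V_T-V\|^2\le f(V)+\tfrac u2\|V\|^2 .
$$

Finally, use $\|V_T\|^2\le2\|V_T-V\|^2+2\|V\|^2$. ∎
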